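# On the Price of Monotonicity in Adaptive Probability Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential smoothing predicts $n$ bits with redundancy $O(s\sqrt n)$ against a piecewise stationary model with $s$ segments (Mattern, 2015). It is *monotone*: turning a past 0 into a 1 never lowers the probability given to a 1. It is also *scalar*: it keeps one real state, whose order is preserved by updates and predictions. We determine how far the bound can be improved while keeping either property, for a binary alphabet and known $2\le s\le n$. The least worst-case redundancy is $\Theta(\sqrt{sn})$ for scalar models and $\Theta(s\ln^2(2n/s))$ for monotone models, even with unlimited time and memory. Unrestricted models achieve $O(s\ln(2n/s))$, so monotonicity alone costs a logarithmic factor. For sources with parameters in $[\frac14,\frac34]$, the least expected redundancy of a monotone model is $(\frac12+o(1))(s-1)\ln^2(n/s)$ nats as $n/s\to\infty$.

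## 1 Introduction

**Background.** A statistical compressor relies on elementary models, which estimate the probability of the next bit and must follow changes in the data. The usual benchmark is a Piecewise Stationary Model (PWS), which cuts the input into $s$ segments and uses the best fixed probability on each. Mattern [7] showed that exponential smoothing of probabilities (ESP) stays within $O(s\sqrt n)$ of this benchmark on every sequence of length $n$.

There are many ways to try to do better. One can let the smoothing rate depend on the current estimate, transform the output, use sliding windows, or combine many rates. In their simplest forms these variants share a natural property with ESP: more ones in the past never make a one less likely. We ask what this property costs.

**Previous Work.** Mattern later extended his analysis to finite alphabets and drifting competitors, with redundancy $O(s\sqrt{n\log n})$ [8]. Weighting over partitions gives $O(s\log n)$ [12, 14], which has the optimal order for fixed $s$ [9]. Pruned weighting schemes give $O(s\log^2n)$ in logarithmic time per letter [4, 13]. None of these weighting results asserts monotonicity.

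The closest lower bounds restrict the estimator in other ways. Meron and Feder [10] bound the number of states. Baby and Wang [1] show that forecasters linear in the data have regret of order at least $\sqrt n$, up to logarithms, for signals of bounded variation under square loss. We know of no earlier redundancy lower bound that assumes only an order property.

We use several known ideas: the two-point argument for adaptive estimation and nested confidence intervals [2, 6], threshold sequences [10], the representation of a loss as an integral over thresholds [11], and prediction by differences of a potential [3]. Stacking discounted counters of different time scales, each with a tiny initial influence, follows Kapralov and Panigrahy [5].

**Our Contribution.** We prove matching lower and upper bounds for a binary alphabet and $2\le s\le n$. The models may depend on $n$ and $s$.

| Models | Least worst-case redundancy |
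|---|---|
| scalar | $\Theta(\sqrt{sn})$ |
| monotone | $\Theta(s\ln^2(2n/s))$ |
| unrestricted (known) | $O(s\ln(2n/s))$ |

Section 3 proves both lower bounds. The scalar bound allows nonlinear, time-varying updates of unlimited precision, and ESP with restarts attains it. The monotone bound implies that, for large $n/s$, every model of optimal order must sometimes respond to an additional 1 by lowering its probability of a 1. Section 4 constructs a monotone model from smoothed counts that meets this bound on every sequence. Section 5 shows that the leading constant of the lower bound is exact for expected redundancy, when the source parameters lie in $[\frac14,\frac34]$. Our monotone models establish what is possible and are not meant to be practical.

## 2 Preliminaries

**Sequences.** All sequences are binary. We write $x_{<t}=x_1\dots x_{t-1}$, and $x_I$ for the letters in an integer interval $I$. The length of $u$ is $|u|$, and $u1^\tau$ is $u$ followed by $\tau$ ones.

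For real $z$, let $z^+=\max(z,0)$ and $z^-=(-z)^+$. Let $\operatorname{clip}(z;a,b)$ be the point of $[a,b]$ nearest to $z$. This function is nondecreasing in all three arguments and 1-Lipschitz in the maximum norm.

**Code Length and Entropy.** We measure code length in nats. Let $\ell(1;p)=-\ln p$ and $\ell(0;p)=-\ln(1-p)$, and let $h(x_I)=\min_q\sum_{t\in I}\ell(x_t;q)$ be the empirical entropy. If $x$ is Bernoulli($q$), then $\ell(x;p)-\ell(x;q)$ has mean $D(q\|p)$, and
$$2(p-q)^2\le D(q\|p)\le\frac{(p-q)^2}{p(1-p)}.$$

**Models and Redundancy.** A model $p$ maps each sequence $u$ to the probability $p(u)\in(0,1)$ of a following 1. We abbreviate $p_t=p(x_{<t})$. The worst-case redundancy is
$$R_s(n;p)=\max_{x_{1:n},\,\mathcal S}\Big[\sum_{t=1}^n\ell(x_t;p_t)-\sum_{I\in\mathcal S}h(x_I)\Big],$$
where $\mathcal S$ partitions $(0,n]$ into at most $s$ intervals.

The expected redundancy $\bar R_s(n;p)$ is the supremum of $\sum_t\mathbb E\,D(q_t\|p_t)$ over sources of independent Bernoulli($q_t$) letters, where $q_t\in[\frac14,\frac34]$ changes at most $s-1$ times. Clearly $\bar R_s\le R_s$.

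Every model gives probability at most $\frac12$ to one of the two constant continuations of a given length. Applying this in $s$ consecutive segments gives
$$R_s(n;p)\ge s\ln2.\tag{1}$$
Averaging products of Krichevsky–Trofimov estimators over all partitions gives the standard bound $O(s\ln(2n/s))$ in the table.

**Order Properties.** The two classes are defined as follows.

**Definition 2.1.** *A model is* monotone *if $p(u)\le p(u')$ whenever $|u|=|u'|$ and $u\le u'$ letter by letter. It is* scalar *if there is a real function $r$ such that, whenever $|u|=|u'|$ and $r(u)\le r(u')$, we have $p(u)\le p(u')$ and $r(ub)\le r(u'b)$ for both bits $b$.*

ESP updates by $p_{t+1}=\alpha_tp_t+(1-\alpha_t)x_t$, so it has both properties. Any recursion $r_t=f_t(r_{t-1},x_t)$ with $p_{t+1}=\phi_t(r_t)$ is scalar if $f_t(\cdot,0)$, $f_t(\cdot,1)$ and $\phi_t$ are nondecreasing. Sliding-window frequencies are monotone. So is any nondecreasing function of monotone models, such as a linear or logistic mixture with fixed nonnegative weights. Both properties survive fixing a prefix and restarting at fixed times.

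## 3 Redundancy Analysis

**First Main Result.** We begin with the bound that assumes monotonicity only.

**Theorem 3.1.** *As $n/s\to\infty$, uniformly over $s\ge2$ and over monotone models $p$,*
$$R_s(n;p)\ge\bar R_s(n;p)\ge\big(\tfrac12-o(1)\big)(s-1)\ln^2(n/s).$$

The reason is as follows. Suppose the parameter dropped sharply $w$ letters ago. Those letters could also be a fluctuation of a stationary source with a slightly higher parameter. A good model must not follow such fluctuations unless their probability is below about $w/n$. The older letters show that a change really occurred, but they do so by containing *more* ones, so a monotone model cannot use them to lower its estimate. This costs about $\ln(n/w)/w$ at lag $w$, and these costs sum to $\frac12\ln^2n$.

**Lemma 3.2.** *Fix $0<\gamma<1$ and let $m$ be sufficiently large in terms of $\gamma$. Let $p$ be monotone, let $U$ be a random prefix of fixed length, and let $q_0\in[\frac14,\frac34]$. There are $0\le a<m$ and $q_1\in[\frac14,\frac34]$ with the following property. Append to $U$ independent letters, $a$ with parameter $q_0$ and then $m-a$ with parameter $q_1$. The expected redundancy on these letters is at least $\frac12(1-\gamma)^4\ln^2m$.*

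**Proof.** Exchanging 0 and 1 preserves monotonicity, so assume $q_0\ge\frac12$. Put $L=\ln m$. We may assume that every constant parameter in $[\frac14,\frac12]$ gives expected redundancy at most $L^2$, since otherwise $a=0$ suffices.

Let $q=\frac14$, and let $a$ be uniform on $\{1,\dots,\lfloor m/2\rfloor\}$. Consider a lag $w$ with $L^2\le w\le m^{1-\gamma}$, and put $\Lambda=\ln(m/w)\in[\gamma L,L]$. Choose $d>0$ with
$$wD(q\|q+d)=(1-\gamma)\Lambda.$$
Then $d^2=\Theta(\Lambda/w)$, so $d\to0$ and $q+d\le q_0$ for large $m$. All estimates below are uniform in $w$, with constants depending only on $\gamma$.

Let $\mathcal E$ be the event that the prediction after $a+w$ new letters is at most $q+(1-\gamma)d$. We compare three laws, each including the randomness of $U$ and $a$.

*Law $P_1$: all new letters have parameter $q+d$.* Our assumption gives $\lfloor m/2\rfloor\cdot2\gamma^2d^2P_1(\mathcal E)\le L^2$. Hence $P_1(\mathcal E)=O(L^2e^{-\Lambda})$.

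*Law $P_2$: the first $a$ letters have parameter $q+d$ and the next $w$ have parameter $q$.* Under $P_2$, the log-likelihood ratio of $P_2$ to $P_1$ on these letters has mean $(1-\gamma)\Lambda$ and variance $O(wd^2)=O(\Lambda)$. By Chebyshev's inequality,
$$P_2(\mathcal E)\le e^{(1-\gamma/2)\Lambda}P_1(\mathcal E)+O(1/\Lambda)=O\big(L^2m^{-\gamma^2/2}+1/L\big)=o(1).$$

*Law $P_3$: the first $a$ letters have parameter $q_0$ and all others have parameter $q$.* We can couple this law with $P_2$ so that none of the first $a+w$ letters decreases. Monotonicity gives $P_3(\mathcal E)\le P_2(\mathcal E)=o(1)$.

Under $P_3$, new letter number $a+w+1$ therefore has expected redundancy at least
$$(1-o(1))\,D\big(q\,\|\,q+(1-\gamma)d\big)=(1-o(1))(1-\gamma)^3\,\frac{\ln(m/w)}w.$$
The law $P_3$ does not depend on $w$, so we may sum over $w$. The sum is $\frac12(1-\gamma)^3(1-\gamma^2-o(1))L^2$, which exceeds the claimed bound for large $m$. Some value of $a$ attains at least the average. ∎

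**Proof of Theorem 3.1.** Apply Lemma 3.2 to $s-1$ consecutive sections of length $m=\lfloor n/(s-1)\rfloor$. In each section, $U$ is the random past and $q_0$ is the current parameter. Each section adds at most one change. Any remaining letters keep the last parameter and contribute nonnegatively. Since $\gamma$ is arbitrary, the theorem follows. ∎

**Second Main Result.** A single ordered state is a much stronger restriction.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that every scalar model satisfies $R_s(n;p)\ge c\sqrt{sn}$ for $2\le s\le n$. ESP, restarted every $\lceil n/s\rceil$ letters, has redundancy $O(\sqrt{sn})$.*

Thus the factor $\sqrt n$ in [7] does not come from the linear update. Making the rate depend on time and state cannot remove it, as long as the update preserves order. We will show that an accurate scalar model has about $n^{1/4}$ reference trajectories, and that a run of ones needs about $n^{1/4}$ steps to get from one to the next.

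Put
$$k=\lfloor n^{1/4}\rfloor,\qquad T=k^2,\qquad\varepsilon=\tfrac1{1280},\qquad\mathcal Y=\{\tfrac14+\tfrac i{4k}:1\le i\le k\}.$$
Let $\Delta_y(w\mid u)$ be the code length of the model on $w$ after prefix $u$, minus that of the fixed probability $y$ on $w$. The *$y$-contrary letter* after $u$ is 1 if $p(u)<y$, and 0 otherwise. It contributes at least $|p(u)-y|$ to $\Delta_y$.

Fix a block $(a,a+2T]$. Call $u$ with $a\le|u|\le a+2T$ *$y$-safe* if $\Delta_y(w\mid u)\le\varepsilon$ whenever $|uw|\le a+2T$. A *$y$-guide* starts from a $y$-safe sequence $F_a$ of length $a$ and appends $y$-contrary letters to obtain $F_{a+1},F_{a+2},\dots$. Contrary letters contribute nonnegatively, so every $F_t$ is $y$-safe, and
$$\sum_{a\le t<a+2T}|p(F_t)-y|\le\varepsilon.\tag{2}$$

**Lemma 3.4.** *Let $y<y'$ be in $\mathcal Y$, with guides $F$ and $F'$, and put $d=y'-y$. Suppose $|u|=t\ge a$ and $r(u)\le r(F_t)$. If $0\le\tau<1/(1024d)$ and $t+\tau\le a+T$, then $r(u1^\tau)<r(F'_{t+\tau})$.*

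**Proof.** Since updates preserve order, it suffices to treat $u=F_t$. Suppose the claim fails, and take the least $\tau$ for which it does. For $i<\tau$ we have $p(F_t1^i)\le p(F'_{t+i})$. Using $\ln(y/p)\ge-4(p-y)^+$ and (2) for $F'$, we get
$$\Delta_y(1^\tau\mid F_t)\ge-4(d\tau+\varepsilon)>-\tfrac1{256}-4\varepsilon.\tag{3}$$

Let $N=\lfloor1/(16d^2)\rfloor$. Then $1\le N\le T$ and $\theta:=Nd^2\in[\frac1{32},\frac1{16}]$. For $w\in\{0,1\}^N$, define
$$p'_i=p(F'_{t+\tau}w_{<i}),\qquad p''_i=p(F_t1^\tau w_{<i}).$$
By the choice of $\tau$, we have $p''_i\ge p'_i$.

If $w$ has independent Bernoulli($y'$) letters, safety gives $2\,\mathbb E\sum_i(p_i'-y')^2\le\varepsilon$. The event
$$\mathcal E=\Big\{\sum_i(p_i'-y')^2\le\theta/4\Big\}$$
therefore has probability at least $1-2\varepsilon/\theta\ge0.95$. By Pinsker's inequality, changing the parameter to $y$ changes this probability by at most $\sqrt{ND(y\|y')/2}\le\sqrt{1/6}<0.45$. So $\mathcal E$ has probability at least $\frac12$ under parameter $y$.

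We have $d\le|p_i''-y|+|p_i'-y'|$ for every $i$. On $\mathcal E$, the triangle inequality thus gives $\sum_i(p_i''-y)^2\ge\theta/4$. Under parameter $y$ it follows that
$$\mathbb E\,\Delta_y(w\mid F_t1^\tau)\ge2\cdot\tfrac12\cdot\tfrac\theta4\ge\tfrac1{128}.$$
Together with (3), some $w$ has $\Delta_y(1^\tau w\mid F_t)>\frac1{256}-4\varepsilon=\varepsilon$. This contradicts the safety of $F_t$. ∎

**Proof of Theorem 3.3.** *Two segments.* Let $R=R_2(n;p)$. By (1) we may assume that $n$ is large. Divide time into $B=\lfloor n/(2T)\rfloor$ blocks of length $2T$ and a remainder.

For each $y\in\mathcal Y$, build an input by choosing in every block the continuation that maximizes $\Delta_y$. Fill the remainder with contrary letters. Every block contributes nonnegatively. It contributes more than $\varepsilon$ if its starting prefix is not $y$-safe, because any continuation can be completed with contrary letters. Hence at most $R/\varepsilon$ blocks start unsafely for $y$.

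If $R\ge\varepsilon B/2$, then $R=\Omega(\sqrt n)$. Otherwise, some block $(a,a+2T]$ starts safely for $J\ge k/2$ values $y_1<\dots<y_J$. Let $F^1,\dots,F^J$ be the corresponding guides, and put
$$\tau_j=\Big\lceil\frac1{1024(y_{j+1}-y_j)}\Big\rceil-1,\qquad\tau=\sum_{j<J}\tau_j.$$
Each $\tau_j$ is at most $k/256$, so $\tau\le T$. The gaps sum to at most $\frac14$, so the Cauchy–Schwarz inequality gives $\tau\ge(J-1)^2/256-J=\Omega(\sqrt n)$.

Consider the input $F^1_a1^{n-a}$. Apply Lemma 3.4 successively for $j=1,\dots,J-1$. Throughout the first $\tau$ ones, the state is at most the current state of one of the guides. By (2), the prediction is then at most $\frac12+\varepsilon$, so each of these ones costs more than $\frac12$. The run has empirical entropy zero, and the prefix $F^1_a$ has nonnegative redundancy by construction. Therefore $R\ge\tau/2=\Omega(\sqrt n)$.

*More segments.* Divide the input into $\lfloor s/2\rfloor$ sections of length at least $n/s$. Apply the two-segment bound in each section, with the earlier letters fixed. The total is $\Omega(s\sqrt{n/s})$.

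*Upper bound.* By [7, Corollary 4.3], ESP with $p_1=\frac12$ and $\alpha_t=e^{-\pi/\sqrt{12(t+1)}}$ has redundancy $O(s'\sqrt m)$ on $m$ letters with $s'$ segments. Restarts every $m=\lceil n/s\rceil$ letters cut a partition into at most $2s$ pieces. Refining a partition does not increase its total empirical entropy. The redundancy is thus $O(s\sqrt m)$. ∎

## 4 Choice of a Monotone Model

**Third Main Result.** The order in Theorem 3.1 can be attained on every sequence.

**Theorem 4.1.** *There is an absolute constant $C$ such that for every $m\ge2$ some monotone model satisfies*
$$\sum_{t\in I}\ell(x_t;p_t)-h(x_I)\le C\ln^2m$$
*for every input and every interval $I$ of length at most $m$.*

**Corollary 4.2.** *For $2\le s\le n$, the infimum of $R_s(n;p)$ over monotone models is $\Theta(s\ln^2(2n/s))$.*

**Proof.** Take $m=\lceil2n/s\rceil$ and cut the segments into at most $2s$ pieces of length at most $m$. For the lower bound, use Theorem 3.1 if $n/s$ is large and (1) otherwise. ∎

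The choice $m=n$ gives $O(s\ln^2n)$ for all $s$ at once. Restarting in phases of lengths $m=2^{2^i}$ gives the same bound without knowledge of $n$.

**The Model.** For each threshold $y$, we compute a monotone vote on whether the current frequency of ones exceeds $y$. We then integrate the votes.

Put $L=12+\ln m$ and $y_0=1/(2m)$. For $y\in[y_0,1-y_0]$, write $v=y(1-y)$ and $g_t=x_t-y$. Let $K$ be the least integer with $8^K\ge800\sqrt m$. For levels $0\le k\le K$, define
$$M_k=8^kL,\qquad\delta_k=12v\,8^{-k},\qquad\alpha_k=1-\delta_k/M_k.$$
Note that $\delta_k\le3$. Each level holds a smoothed count with saturation:
$$z_k(0)=0,\qquad z_k(t)=\alpha_k\operatorname{clip}\big(z_k(t-1)+g_t;\,-4M_k,\,4M_k\big).$$

Let $\rho_0,\dots,\rho_K$ be independent, where $\rho_k$ has density proportional to $\exp(8^{-k}\rho)$ on $[M_k,2M_k]$. Independently, let $\sigma_{K+1}$ be $+\infty$ or $-\infty$ with equal probability. Going from slow levels to fast ones, set
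$$\sigma_k=\operatorname{clip}(\sigma_{k+1};\,z_k-\rho_k,\,z_k+\rho_k),\qquad k=K,\dots,0.$$
The vote for letter $t$ is
$$a_t(y)=\mathbb E\operatorname{clip}\big(\sigma_0(t-1)+1-y;\,0,\,1\big),$$
and the prediction $p_t$ is defined by
$$\int_{y_0}^{p_t}\frac{dy}v=\int_{y_0}^{1-y_0}a_t(y)\,\frac{dy}v.\tag{4}$$

In this section, expectations and probabilities refer only to the $\rho_k$ and $\sigma_{K+1}$. The model itself is deterministic. Every operation is nondecreasing in the past letters, so the model is monotone. The construction is also symmetric: replacing $(x,y)$ by $(1-x,1-y)$ replaces $(g_t,a_t)$ by $(-g_t,1-a_t)$.

**A Potential for Each Level.** Fix $y$. For $j\le K$, let $\Phi_j$ be the total descent of the path $\sigma_j,\sigma_{j-1},\dots,\sigma_0,0$. For $k<K$, define $e_k$ as follows:
$$\Phi_j=\sigma_0^++\sum_{k<j}(\sigma_{k+1}-\sigma_k)^+,\qquad e_k=\max\{z_k-\sigma_{k+1}^+,\ -z_k-\sigma_{k+1}^-\}.$$
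The variable $e_k$ is independent of $\rho_k$. Checking the three cases of the clip shows that
$$(e_k-\rho_k)^+=\sigma_k^+-\sigma_{k+1}^++(\sigma_{k+1}-\sigma_k)^+.$$
Summing over $k$ gives a second expression for the descent:
$$\Phi_j=\sigma_j^++\sum_{k<j}(e_k-\rho_k)^+.\tag{5}$$

Our potential is
$$V_j=\mathbb E\,\Phi_j+\sum_{k<j}\frac{\delta_k}2\,\mathbb P(e_k>\rho_k).$$
We have $\sigma_j^+\le6M_j$, $(e_k-\rho_k)^+\le3M_k$ and $\sum_k\delta_k/2<2$. Hence
$$0\le V_j\le7M_j.\tag{6}$$

Call level $j$ *low* if $z_j\le-3M_j$. In that case $\sigma_j\le-M_j$. If levels $j$ and $j+1$ are both low, then $\sigma_{j+1}\le-8M_j$ and so $e_j<0$. By (5),
$$V_{j+1}=V_j\quad\text{whenever levels $j$ and $j+1$ are low.}\tag{7}$$

**Lemma 4.3.** *For all $t$ and $j\le K$,*
$$-a_tg_t\le V_j(t-1)-V_j(t)+2/m+5\delta_j.$$
*The term $5\delta_j$ can be omitted if level $j$ is low at times $t-1$ and $t$.*

**Proof.** We follow the three parts of an update.

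*Adding $g_t$.* This adds $g_t$ to every $\sigma_k$. It therefore changes $\Phi_j$ by exactly $(\sigma+g_t)^+-\sigma^+$, where $\sigma=\sigma_0(t-1)$. For either value of $x_t$,
$$\operatorname{clip}(\sigma+1-y;0,1)\,g_t=(\sigma+g_t)^+-\big[y(\sigma+1-y)^++(1-y)(\sigma-y)^+\big].$$
The bracket is at most $\sigma^++v$, and it equals $\sigma^+$ if $|\sigma|\ge1$. Writing $\Phi_j'$ for the value after the addition, we obtain
$$-a_tg_t\le\mathbb E\,\Phi_j(t-1)-\mathbb E\,\Phi_j'+v\,\mathbb P(|\sigma|<1).\tag{8}$$

We bound the last term, with all variables taken at time $t-1$. Let $F$ be the distribution function of $\rho_k$ and put $\lambda=8^{-k}$. On its support, the density equals $\lambda(F+1/(e^L-1))$, so $F'\le\lambda(F+1/m)$ almost everywhere. Thus $F+1/m$ grows by a factor of at most $3$ over a unit interval. For every real $b$,
$$v\,\mathbb P(|b-\rho_k|<1)\le6v\lambda\big(F(b)+1/m\big)=\frac{\delta_k}2\big(\mathbb P(b>\rho_k)+1/m\big).\tag{9}$$

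If $|\sigma_0|<1$, then either $|\sigma_j|<1$, or some $k<j$ has $\sigma_0=\sigma_k\ne\sigma_{k+1}$. In the second case $|e_k-\rho_k|<1$. Indeed, if $\sigma_{k+1}<\sigma_k=z_k-\rho_k$, then $e_k-\rho_k=\sigma_k-\sigma_{k+1}^+\in(-1,1)$, and the other direction is symmetric.

Next, $\sigma_j$ equals $z_k\pm\rho_k$ for some $k\ge j$. Applying (9) with $b=|z_k|$ gives $v\,\mathbb P(|\sigma_j|<1)\le\frac34\sum_{k\ge j}\delta_k\le\delta_j$. This probability is zero if level $j$ is low. Applying (9) with $b=e_k$ for $k<j$, we conclude that
$$\mathbb E\,\Phi_j(t-1)+v\,\mathbb P(|\sigma|<1)\le V_j(t-1)+2/m+\delta_j,\tag{10}$$
without the $\delta_j$ if level $j$ is low at time $t-1$.

*Saturating.* Clip the counters one at a time. Throughout, $|z_i|\le4M_i+1$ for all $i$. Suppose $z_k$ is lowered to $4M_k$. Then $\sigma_k$ does not increase and remains at least $2M_k$. For $k\ge1$ this exceeds $z_{k-1}+\rho_{k-1}$, so $\sigma_{k-1}$ and all later path points are unchanged. Thus only $\sigma_k$ can move, and it moves toward its successor on the path without passing it. The same holds when $z_k$ is raised to $-4M_k$. Such a move cannot increase the total descent $\Phi_j$.

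*Smoothing.* Multiplication by $\alpha_k$ moves $z_k$ by at most $4\delta_k$. By the Lipschitz property of the clip, $\sigma_k$ also moves by at most $4\delta_k$.

Suppose $e_k>\rho_k$ afterwards. Then $|z_k|>M_k$, so $|z_k|$ has decreased by at least $\delta_k$. Meanwhile $\sigma_{k+1}$ has moved by at most $4\delta_{k+1}=\delta_k/2$. So $(e_k-\rho_k)^+$ has decreased by at least $\delta_k/2$. If instead $e_k\le\rho_k$ afterwards, this term is zero and has not increased.

Finally, $\sigma_j^+$ increases by at most $4\delta_j$, and does not increase if level $j$ is low at time $t$. By (5),
$$\mathbb E\,\Phi_j'\ge V_j(t)-4\delta_j,$$
without the $4\delta_j$ in the low case. Combining this with (8) and (10) proves the lemma. ∎

**From Steps to Intervals.** Write $H_T=\sqrt{LvT}$. For $T\le m$, the choice of $K$ ensures $M_K\ge800\max(L,H_T)$.

**Lemma 4.4.** *Let $T\le m$ and $H=\max(L,H_T)$. Every interval $I$ with $|I|\le T$ satisfies*
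$$\sum_{t\in I}a_tg_t\ge\Big(\sum_{t\in I}g_t\Big)^+-70H.$$

**Proof.** Take the least $j$ with $M_j\ge H$, and write $M_j=\mu H$ with $1\le\mu\le8$. Then $\delta_jT=12H_T^2/M_j\le12H/\mu$. Lemma 4.3 and (6) give
$$-\sum_Ia_tg_t\le(7\mu+60/\mu)H+2\le70H.$$
By symmetry, the same bound holds for $\sum_I(1-a_t)g_t$. ∎

Integrating this bound over $y$ would give only about $\sqrt m$. The next lemma shows that, at each time scale, only a narrow range of thresholds can be this expensive.

**Lemma 4.5.** *For every interval $I$ with $|I|\le m$,*
$$\int_{y_0}^{1-y_0}\Big(-\sum_{t\in I}a_tg_t\Big)^+\frac{dy}v=O(L^2).$$
*The same holds with $(1-a_t)g_t$ in place of $-a_tg_t$.*

**Proof.** By symmetry it suffices to prove the first statement. Shift time so that $I=(0,N]$. The counters at time 0 are now arbitrary within their ranges.

The *scales* are $N,\lceil N/2\rceil,\dots,1$, obtained by repeated halving and rounding up. Consecutive scales $T'<T$ satisfy $T/2\le T'\le2T/3$. Put $A=400$ and $B=226A+48$. For a given $y$, assign each scale $T$ the first of the following labels that applies:

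- *short*, if $H_T<L$;
- *rich*, if some interval $J\subseteq(0,T]$ has $\sum_Jg_t\ge AH_T$;
- *falling*, if every interval $J\subseteq(0,T]$ has $\sum_Jg_t\le AH_T-BH_T|J|/T$;
- *critical*, otherwise.

*Step 1: few thresholds are critical.* Write $y=\sin^2\vartheta$ with $0<\vartheta<\pi/2$. Then $g_t/\sqrt v$ is $\cot\vartheta$ or $-\tan\vartheta$, and both have derivative at most $-1$.

If $T$ is critical at $\vartheta$, then $\sum_Jg_t/\sqrt v<A\sqrt{LT}$ there for all $J\subseteq(0,T]$. Hence the inequality defining "falling" holds at every $\vartheta'\ge\vartheta+B\sqrt{L/T}$. The critical angles thus lie in an interval of length $B\sqrt{L/T}$. Since $dy/v=2\,d\vartheta/\sqrt v$,
$$\int_{\{y:\ T\text{ critical}\}}H_T\,\frac{dy}v\le2BL.\tag{11}$$

*Step 2: a falling scale makes levels low.* Let $T$ be falling. Let $i(T)$ be the least level with $M_{i(T)}\ge H_T$, and let $j(T)$ be the least level with $M_{j(T)}\ge2AH_T$. Since $H_T\ge L=M_0$, we have $M_{i(T)}\le8H_T$ and $M_{j(T)}\le16AH_T$.

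Put $S_t=\sum_{\tau=1}^t(g_\tau+48H_T/T)$. For $0\le\tau\le t\le T$,
$$S_t-S_\tau\le AH_T-226AH_T(t-\tau)/T.\tag{12}$$
In particular, $S_t\le-112AH_T\le-7M_{j(T)}$ for $T/2\le t\le T$.

For $k\ge i(T)$ we have $4\delta_k\le48H_T/T$, and always $4\delta_k\le L$. The counters obey
$$z_k(t)\le\max\{z_k(t-1)+g_t,\,-4M_k\}+4\delta_k.$$
Unrolling this recursion yields
$$z_k(t)\le\max\Big\{4M_k+S_t,\ -4M_k+L+\max_{0\le\tau\le t}(S_t-S_\tau)\Big\}.\tag{13}$$

We draw two conclusions.

(a) Level $j(T)$ is low at all times $t\in[T/2,T]$. This follows from (12), (13) and $L+AH_T\le M_{j(T)}$.

(b) Let $t_0$ minimize $S_t$ over $0\le t\le T$. Applying (12) to $(t_0,T]$ gives $t_0\ge\frac{225}{226}T$. At time $t_0$ the inner maximum in (13) is zero, so all levels from $i(T)$ to $j(T)$ are low. By (6) and (7),
$$V_{j(T)}(t_0)=V_{i(T)}(t_0)\le56H_T.$$

*Step 3: only the last non-falling scale is charged.* Let $T^*$ be the largest scale that is not falling. It exists because scale 1 is short. If $T^*=N$, put $T=t_0=N$. Otherwise, let $T$ be the next larger scale and take its $t_0$ from (b). In both cases $T^*\le t_0\le T$, and
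$$H:=\max(L,H_T)\le\sqrt2\max(L,H_{T^*}).$$

If $T^*<N$, apply Lemma 4.3 on $(t_0,T]$ with level $j(T)$. For each pair of consecutive scales $T\le T'<T''$, apply it on $(T',T'']$ with level $j(T'')$. By (a), the level in use is always low, so the term $5\delta_j$ never occurs.

At a boundary $T'$, the level stays the same or increases by one. Both levels are low there, so by (7) the potential is unchanged. The potentials therefore telescope, and (b) gives
$$-\sum_{t_0<t\le N}a_tg_t\le56H+2\le57H.$$
This bound is trivial if $T^*=N$.

Lemma 4.4 bounds the contribution of $(0,t_0]$ by $70H$. In total,
$$-\sum_Ia_tg_t\le127H\le180\max(L,H_{T^*}).$$
If $T^*$ is rich, we can do better. Split $(0,t_0]$ into the interval $J$ that makes it rich and at most two others. Lemma 4.4 then gives
$$-\sum_Ia_tg_t\le(210+57)H-AH_{T^*}\le(267\sqrt2-400)H_{T^*}<0.$$

In all cases,
$$\Big(-\sum_Ia_tg_t\Big)^+\le180L+180\sum_{T\text{ critical}}H_T.$$
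There are $O(L)$ scales, and $\int dy/v\le2L$. Integrating and using (11) completes the proof. ∎

**Proof of Theorem 4.1.** All integrals are over $[y_0,1-y_0]$. Since $\partial_y\ell(x_t;y)=-g_t/v$, every $q$ in this range satisfies
$$\ell(x_t;p_t)-\ell(x_t;q)=\int\big(\mathbf 1[y<q]-\mathbf 1[y<p_t]\big)g_t\,\frac{dy}v.$$
By (4), the function $\mathbf 1[y<p_t]-a_t(y)$ has integral zero against $dy/v$. Consequently,
$$\int\big(\mathbf 1[y<p_t]-a_t\big)g_t\,\frac{dy}v=\int\big(\mathbf 1[y<p_t]-a_t\big)(p_t-y)\,\frac{dy}v\ge0,$$
because the last integrand is nonnegative. Adding these two relations and summing over $I$ gives
$$\sum_{t\in I}\big[\ell(x_t;p_t)-\ell(x_t;q)\big]\le\int\sum_{t\in I}\big(\mathbf 1[y<q]-a_t\big)g_t\,\frac{dy}v=O(L^2)$$
by Lemma 4.5.

If $x_I$ contains both letters, its relative frequency lies in $[y_0,1-y_0]$, and we take it as $q$. Otherwise, the appropriate endpoint of this range costs at most $-m\ln(1-y_0)\le1$. ∎

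## 5 The Leading Constant

For expected redundancy, Theorem 3.1 is exact to first order.

**Theorem 5.1.** *As $n/s\to\infty$, uniformly in $s\ge2$,*
$$\inf_{p\text{ monotone}}\bar R_s(n;p)=\big(\tfrac12+o(1)\big)(s-1)\ln^2(n/s).$$

**Proof.** Only the upper bound remains. Fix $0<\gamma<1$, and put $m=\lceil n/s\rceil$ and $L=\ln m$. Constants may depend on $\gamma$.

Let $\phi(y)=\sqrt2\arcsin\sqrt y$. For $y,y'\in[\frac14,\frac34]$, the distance $d=|\phi(y)-\phi(y')|$ is below 1. Taylor expansion and compactness give a constant $C$ with
$$\kappa(d):=\frac{d^2}{1+Cd}\le D(y\|y')\le d^2(1+Cd).\tag{14}$$

*The model.* The window lengths are the $O(L)$ distinct numbers $\lceil(1+\gamma)^j\rceil\le m$ with $j\ge0$. Define a radius $\rho_w$ by $w\kappa(\rho_w)=\ln(m/w)$. Let $\hat q_w$ be the frequency of ones in the last $w$ letters, clipped to $[\frac14,\frac34]$.

The first prediction is $\frac12$. After $t\ge1$ letters, put $W=\min(t,m)$ and start from the value $\phi(\hat q_W)$. For each window $w<W$, from longest to shortest, clip the value to $[\phi(\hat q_w)-\rho_w,\ \phi(\hat q_w)+\rho_w]$. Predict $\phi^{-1}$ of the result. This model is monotone, and its predictions lie in $[\frac14,\frac34]$.

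*Windows inside a segment.* Suppose the next letter has parameter $q$ and is preceded by $i$ letters of its own segment. For $w\le i$, put $\xi_w=|\phi(\hat q_w)-\phi(q)|$. Chernoff's bound and (14) give $\mathbb P(\xi_w\ge d)\le2e^{-w\kappa(d)}$.

The function $\kappa$ is convex and vanishes at zero, so $\kappa(\rho_w+d)\ge\kappa(\rho_w)+\kappa(d)$. Integrating the tails, we get
$$\mathbb E\,\xi_w^j=O(w^{-j/2})\quad(j=1,2,3),\qquad\mathbb E\big[((\xi_w-\rho_w)^+)^2\big]=O(1/m).$$

After the clip for such a window, the distance to $\phi(q)$ is at most $\xi_w+\rho_w$. It is also at most the larger of its previous value and $\xi_w-\rho_w$. The final distance is therefore at most $\max(d_0,d_1)$, where:

- $d_1$ is the maximum of $(\xi_w-\rho_w)^+$ over the windows $w\le i$;
- $d_0=\xi_W$ if $i\ge W$;
- $d_0=\xi_w+\rho_w$ if $1\le i<W$, where $w\ge i/(1+\gamma)$ is the longest window with $w\le i$.

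*Summation.* By (14), $d_1$ contributes $O(L/m)$ per letter and $O(sL)$ in total. For letters with $i\ge W$, the term $d_0$ contributes $O(1/W)$ each and $O(L+s)$ in total.

The remaining letters have $i<m$ and lie in the at most $s-1$ later segments. Those with $i<L^{3/2}$ cost $O(L^{3/2})$ per segment. For the others, $\rho_w\to0$ and $\rho_w^2=(1+o(1))\ln(m/w)/w$ uniformly. Hence
$$\mathbb E\big[d_0^2(1+Cd_0)\big]\le(1+\gamma)\frac{\ln(m/i)}i+o(L/i).$$
Summing over $i<m$ gives at most $\frac12(1+\gamma+o(1))L^2$ per segment. Since $\gamma$ is arbitrary, the theorem follows. ∎

## 6 Conclusion

For a binary alphabet and $2\le s\le n$, the two order properties of exponential smoothing set two different limits on its improvement. With one ordered state, the best worst-case redundancy is $\Theta(\sqrt{sn})$, and smoothing with restarts already attains it. With monotonicity alone, it is $\Theta(s\ln^2(2n/s))$. Removing the last logarithmic factor requires a non-monotone model, whatever the available time and memory.

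Several questions remain open. The model of Section 4 uses a continuum of thresholds and has large constants, and we do not know whether a monotone model can attain its bound in constant time per letter. We have determined the leading constant only for expected redundancy with parameters in $[\frac14,\frac34]$, and not for individual sequences. Larger alphabets, where several notions of monotonicity are possible, are also left for future work.

## References

[1] D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. In *Proc. NeurIPS*, 2019. arXiv:1906.03364.

[2] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24, 1996.

[3] T. M. Cover. Behavior of sequential predictors of binary sequences. In *Trans. Fourth Prague Conference on Information Theory*, 1965.

[4] A. György, T. Linder, and G. Lugosi. Efficient tracking of large classes of experts. *IEEE Trans. on Information Theory*, 58, 2012.

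[5] M. Kapralov and R. Panigrahy. Prediction strategies without loss. In *Proc. NIPS*, 2011.

[6] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1990.

[7] C. Mattern. On probability estimation by exponential smoothing. 2015. arXiv:1501.01202.

[8] C. Mattern. Generalized probability smoothing. 2017. arXiv:1712.02151.

[9] N. Merhav. On the minimum description length principle for sources with piecewise constant parameters. *IEEE Trans. on Information Theory*, 39, 1993.

[10] E. Meron and M. Feder. Finite-memory universal prediction of individual sequences. *IEEE Trans. on Information Theory*, 50:1506–1523, 2004.

[11] M. J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 17, 1989.

[12] G. I. Shamir and N. Merhav. Low-complexity sequential lossless coding for piecewise-stationary memoryless sources. *IEEE Trans. on Information Theory*, 45:1498–1519, 1999.

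[13] J. Veness, M. White, M. Bowling, and A. György. Partition tree weighting. In *Proc. Data Compression Conference*, pages 321–330, 2013.

[14] F. M. J. Willems. Coding for a binary independent piecewise-identically-distributed source. *IEEE Trans. on Information Theory*, 42:2210–2217, 1996.
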